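# Short Uploads Cost Local Data: A Near-Tight Quadratic Trade-off for Federated Learning of a ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods such as FedP3 let each client return only part of the model. We ask what this costs when all clients sample the same distribution and each could learn the model alone. We construct a ReLU network with $d$ inputs and $d$ trainable weights of $O(\log d)$ bits, and tasks on which one positive example gives expected error at most $1/d$. Suppose that at most $2^k$ clients each upload at most $k$ bits over the whole run, where $k$ is below a small constant times $d$. Then every protocol needs $\Omega(d^2/k)$ examples **per client** to reach excess error $1/10$, whatever its encoding, downlink or number of rounds. The proof uses property (T) of the symplectic group. With unrestricted local computation, $O(d^2\log^2d/k)$ examples per client suffice once there are enough $k$-bit clients to cover the model.

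## 1 Introduction

In federated learning (FL) (McMahan et al., 2017), a server trains a model on data that stay with $n$ clients. We consider the problem
$$
\min_{w\in\{0,1\}^b} f(w):=\mathbb E_{z\sim P}\,\ell(w;z),\qquad \ell\in[0,1], \tag{1}
$$
where the model $w$ is stored in $b$ bits and client $i$ holds an independent sample $S_i$ of $m$ examples from $P$.

Yi et al. (2024) proposed FedP3, in which a client trains locally and returns only a few layers. The aims are to fit unequal bandwidths and to limit what any one client discloses. They picture the clients as an assembly line, each supplying one part of the network. Their analysis shows that a stationary point can be reached with a total upload independent of $n$. It leaves open whether the assembled network is accurate:

> *If every client could learn a good model alone, can the server obtain one when nobody uploads more than a small part of a model?*

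When clients all learn the same model, each can simply send a different piece. The exponential lower bounds that we know for clients with several examples stop at this point. They concern parities and hyperplanes in dimension $d$, and apply while a client has fewer than about $d$ examples (Steinhardt et al., 2016; Feldman and Ghazi, 2017).

We show that the answer can be no far beyond that range. Every client has a good model, but the models differ, and short messages cannot reconcile them. This happens for a network whose examples are essentially no longer than its weight vector.

Our contributions are:

- **Quadratic lower bound.** For an explicit ReLU network with $d$ weights, and $m\ge d$, beating random guessing by a constant requires $m\,(k+\log n)=\Omega(d^2)$. Here $k$ bounds each client's total upload (Theorem 3).
- **A nearly matching layer-wise method.** Given exact local minimization, $L$ clients that upload one layer each attain excess risk $\sqrt{Lb/m}$. Record-level local differential privacy (LDP) adds $2b/(m\varepsilon)$ (Theorem 1).
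- **Heterogeneous budgets.** For this network, the largest budget determines the required local sample size up to $O(\log^2d)$. This holds when that budget lies between order $\log(nd)$ and a small multiple of $d$, and the other budgets together cover the model (Theorem 2, Corollary 1).
- **Client-level privacy.** The lower bound also holds for uploads of any length that are $\varepsilon$-private with respect to a client's whole sample, with $1+\varepsilon$ in place of $k$.

## 2 Approach

Write $w=(w^1,\dots,w^L)$, where layer $l$ has $b_l$ bits and $\sum_l b_l=b$. Let $f_S$ be the empirical loss on a sample $S$.

**Algorithmic overview.** We give two methods. Both are statistical constructions, and we make no claim about their running time. The first is a literal assembly line. For a prefix $u$ of layers, define
$$
V_S(u):=\min\{f_S(w): w\text{ begins with }u\}.
$$

> **Algorithm 1: Relay**
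>
> For $l=1,\dots,L$:
> 1. The server sends $u=(w^1,\dots,w^{l-1})$ to client $l$.
> 2. Client $l$ uploads a minimizer $w^l$ of $a\mapsto V_{S_l}(u,a)$. In the private variant it draws $w^l=a$ with probability proportional to $\exp(-\varepsilon mV_{S_l}(u,a)/2)$.
>
> Output $\hat w=(w^1,\dots,w^L)$.

**Local update.** Client $l$ freezes the layers it receives, trains all the others, and uploads only the first layer it trained. The private variant is the exponential mechanism (McSherry and Talwar, 2007).

**Layer-wise aggregation.** When budgets differ, the strongest client can spend its upload on making the others agree with it. The server then concatenates their pieces. Let $\lambda_S(w)\propto e^{-\beta f_S(w)}$ be the Gibbs distribution with $\beta=\sqrt{mk/8}$, where $k$ is the budget of client 1.

> **Algorithm 2: Announce and Assemble**
>
> Public randomness: independent $E_w\sim\mathrm{Exp}(1)$ and uniform tags $\mathrm{tag}(w)\in\{0,1\}^k$, for all $w$.
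> 1. Client 1 finds $w^*=\arg\min_w E_w/\lambda_{S_1}(w)$ and uploads its tag, which the server broadcasts.
> 2. Each other client $i$ minimizes $E_w/\lambda_{S_i}(w)$ among models with this tag. It uploads an assigned block of the minimizer. The blocks partition the $b$ positions.
>
> Output the concatenation $\hat w$.

## 3 Theoretical Analysis

We first define the protocols covered by the lower bound.

**Definition 1 (Protocol).** All parties see a public random string and all past messages. At each step the server uses these either to name the next client to speak, or to stop and output a predictor of any form. A client's message may also depend on its sample and its private coins. The number of steps is bounded but arbitrary.

- The protocol has *budgets* $k_1,\dots,k_n$ if messages are single bits and client $i$ is named at most $k_i$ times. We then set $N:=\sum_i2^{k_i}$.
- It is *client-level $\varepsilon$-private* if messages lie in a countable set and, for each public string, replacing one client's whole sample changes the probability of any transcript by a factor of at most $e^\varepsilon$. We then set $N:=ne^\varepsilon$.

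The first case includes FedP3 with any pruning, local training and aggregation rule. Note that $k_i$ counts everything client $i$ uploads during the run.

**Definition 2 (The network).** Let $d\ge128$ be even. Put $s=2d^6$ and $\Delta=ds^2$, and fix a prime $q\in[d^{15},2d^{15}]$. For $w,x\in\{0,\dots,q-1\}^d$, define
$$
h_w(x)=\begin{cases}+1&\text{if }\operatorname{dist}(\langle w,x\rangle,q\mathbb Z)\le\Delta,\\-1&\text{otherwise.}\end{cases}
$$
Each weight is stored in $p=\lceil\log_2q\rceil$ bits and read modulo $q$, so $b=dp=O(d\log d)$. The loss is the classification error, written $\operatorname{err}_P$.

For any split of the coordinates into $L$ blocks, $h_w$ is a thresholded ReLU network with $L$ trainable layers, each reading one input block. These are followed by a fixed head of $O(\log d)$ units (Appendix B.1).

The upper bounds hold for every problem of the form (1).

**Theorem 1 (Relay).** *Algorithm 1 satisfies*
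$$
\mathbb Ef(\hat w)-\min f\le\sum_{l=1}^L\sqrt{b_l/m}\le\sqrt{Lb/m}.
$$
*In the private variant, each upload is $\varepsilon$-differentially private with respect to replacing one example, and the bound increases by at most $2b/(m\varepsilon)$.*

With $L=1$ this is the usual bound for a client learning alone. Splitting the upload into $L$ layers replaces $m$ by $m/L$. The privacy term does not depend on $L$.

**Theorem 2 (Heterogeneous budgets).** *Suppose client 1 has budget $k$, where $1\le k\le b$, and the other budgets sum to at least $b$. Algorithm 2 uses two rounds and satisfies*
$$
\mathbb Ef(\hat w)-\min f\le\frac{3b}{\sqrt{mk}}+b\,2^{-k/2}.
$$

Both methods use about $b^2/k$ examples per client. One might hope to replace this extra local data by extra clients. Our main result shows that this takes exponentially many.

**Theorem 3 (Lower bound).** *Let $c=1/28800$. For the network of Definition 2, there are labeled distributions $P_A$ and a prior on $A$ with the following properties.*

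*(a) For every $A$, a fixed signed permutation modulo $q$ of one random positive example is a weight vector $w$ with $\mathbb E\operatorname{err}_{P_A}(h_w)\le1/d$.*

*(b) For every $m$ and every protocol of either kind in Definition 1, the output $\hat h$ satisfies*
$$
\mathbb E_A\,\mathbb E\operatorname{err}_{P_A}(\hat h)\ \ge\ \frac12-23\,N\exp\Big(-\frac{c\,d^2}{\max\{m,d\}}\Big).
$$

Thus one client solves these tasks in nearly linear time, and one full upload gives the server its solution. With short uploads, the proof shows that the entire transcript is almost independent of the task.

**Corollary 1 (The trade-off).** *Fix budgets $k=k_1\ge\dots\ge k_n\ge1$ with $k<cd/6$ and $n\le2^k$. Let $m^\star$ be the least $m$ for which some protocol has expected error at most $\min_w\operatorname{err}_P(h_w)+1/10$ for every $P$. Then*
$$
m^\star\ge\frac{c\,d^2}{6k}.
$$
*Conversely, $m^\star=O(d^2\log^2d/k)$ in each of the following cases:*

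1. *At least $\lceil b/k\rceil$ clients have budget $k$.*
2. *$k\ge2\log_2(20b)$ and $k_2+\dots+k_n\ge b$.*

To interpret this, take $L>6p/c$ equal layers and give every client the budget of one layer. For all $n$ between $L$ and $2^{b/L}$,
$$
\Omega(Ld/\log d)\le m^\star\le O(Ld\log d).
$$
A single client that may upload everything needs only $O(d\log d)$ examples. Up to logarithms, **uploading one layer in $L$ multiplies the data needed at each client by $L$.** For example, if $L=\sqrt d$ and each client has $d^{1.49}$ examples, then $2^{\sqrt d}$ clients still have error $1/2-o(1)$.

Appendix B gives the construction, and Appendix C contains all proofs.

## 4 Conclusion

Layer-wise uploads can have a statistical cost that bounds on the gradient norm do not detect. For the network studied here, and in the range of Corollary 1, the product of local sample size and largest upload must be of order $d^2$, up to logarithms.

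The result is worst-case and asymptotic, and its constants are not optimized. It does not restrict a client that uploads a whole model over many rounds. The local learner in Theorem 3(a) is not a gradient method. Closing the $\log^2d$ gap, and finding efficient protocols that attain the trade-off, remain open.

## A Extended Related Work

### A.1 Subnetwork Training

The analysis of FedP3 builds on permutation compressors (Szlendak et al., 2022) and on the sketch model of subnetwork training (Shulgin and Richtárik, 2023). These works study gradient iterations. We study the risk attainable by arbitrary protocols. Theorem 3 is consistent with their guarantees, since a stationary point need not be accurate.

### A.2 Learning from Short Messages

Short or locally private messages are closely related to statistical queries (Ben-David and Dichterman, 1998; Kasiviswanathan et al., 2011; Steinhardt et al., 2016). Lemma 5 below is a direct version of this standard connection.

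The closest lower bound is that of Feldman and Ghazi (2017). Learning hyperplanes in $\mathbb F_q^d$ from queries on $m$-tuples has complexity $\Omega(q^{(d-m)/4})$ for $m<d$ and $m=O(q)$. Our classifiers are thickened hyperplanes, and the hardness persists until $m$ is nearly $d^2$.

### A.3 Agreement Between Clients

A replicable learner returns the same model on independent samples (Ghazi et al., 2021; Impagliazzo et al., 2022), so its output can be uploaded in pieces. For $b$-bit models this takes $\widetilde O(b^2)$ examples at constant accuracy (Bun et al., 2023). Theorems 1 and 2 save a factor of $k$. Algorithm 2 combines the correlated Gibbs sampling of Ghazi et al. with the Poisson matching argument of Li and Anantharam (2021).

Superlinear lower bounds for replicability are known (Bun et al., 2023; Larsen et al., 2026; arXiv:2612.46744). They do not by themselves give lower bounds in our model. Mean estimation, for instance, is costly to replicate, yet polynomially many one-bit clients can solve it.

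### A.4 Sources of the Technique

Weak correlation as an obstacle to agreement goes back to Witsenhausen (1975). Obtaining expansion from property (T) is due to Margulis (1973). Tests based on inner products with discrete Gaussian lattice vectors appear in Aharonov and Regev (2005). Song et al. (2021) relate periodic neurons to computational lattice problems, whereas our bound uses no hardness assumption. The folding head follows Telgarsky (2016).

## B Extended Theoretical Analysis

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm.

### B.1 The Network

Set $u_0=0$ and $u_l=\mathrm{ReLU}(u_{l-1}+\langle w^l,x^l\rangle)$. All entries are nonnegative, so $u_L=\langle w,x\rangle\in[0,dq^2]$.

The map $u\mapsto|u-2^jq|$ uses two ReLUs. It sends $[0,2^{j+1}q]$ to $[0,2^jq]$ and preserves the distance to $q\mathbb Z$. Apply it for $j=\lceil\log_2(dq)\rceil-1,\dots,0$. The result $u$ lies in $[0,q]$, and $h_w(x)=+1$ exactly when $|2u-q|\ge q-2\Delta$.

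### B.2 The Hard Tasks

Write $d=2g$, and let
$$
J=\begin{pmatrix}0&I_g\\-I_g&0\end{pmatrix},\qquad G=\{A\in\mathbb R^{d\times d}:A^\top JA=J\},\qquad K=G\cap O(d).
$$
Let $G_{\mathbb Z}$ be the group of integer matrices in $G$, and let $\Gamma$ be its normal subgroup of matrices congruent to $I$ modulo $q$. The prior is the $G$-invariant probability measure $\mu$ on $G/\Gamma$.

For $A\in G$, let $D_A$ be the discrete Gaussian on $\mathbb Z^d$ given by
$$
D_A(v)\propto\exp\big(-|Av|^2/(2s^2)\big).
$$
Let $Q_A$ be the law of $v\bmod q$. For $B\in G_{\mathbb Z}$ and $\kappa\in K$,
$$
Q_{AB}(x)=Q_A(Bx),\qquad Q_{\kappa A}=Q_A. \tag{2}
$$
In particular, $Q_A$ depends only on the coset $A\Gamma$.

**The task $P_A$** has a uniform label $y\in\{\pm1\}$. The input is drawn from $Q_A$ if $y=+1$, and uniformly from $\mathbb F_q^d$ if $y=-1$.

The core of the lower bound is that bounded statistics of a client's sample barely depend on $A$.

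**Proposition 1.** *Let $d\le m\le d^2$ and $\varphi:(\mathbb F_q^d)^m\to[0,1]$. Put $F(A)=\mathbb E_{Q_A^m}\varphi$ and $\bar F=\int F\,d\mu$. Then*
$$
\int|F-\bar F|\,d\mu\le22\,e^{-cd^2/m}.
$$

The idea is that $m$ examples cannot resolve a shear of the lattice $A\mathbb Z^d$ whose entries have size about $m^{-1/2}$. We show that $F$ is close to the average of a bounded function over such shears. There are order $d^2$ shear directions. Property (T) then makes this averaging contract by $e^{-\Omega(d^2/m)}$.

### B.3 Results Used from the Literature

**Fact 1** (Oh, 2002, Theorem 1.1, for $\mathrm{Sp}_{2g}(\mathbb R)$ with $g\ge2$ and the strongly orthogonal system of positive long roots). Let $\pi$ be a unitary representation of $G$ with no nonzero invariant vector, and let $v$ be fixed by $K$. If $M\in G$ has singular values $a_1^{\pm1},\dots,a_g^{\pm1}$, then
$$
|\langle\pi(M)v,v\rangle|\le\langle v,v\rangle\prod_{j=1}^g\Xi(a_j),\qquad
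\Xi(a)=\frac2\pi\int_0^{\pi/2}\frac{d\theta}{\sqrt{a^2\sin^2\theta+a^{-2}\cos^2\theta}}.
$$

**Fact 2** (see Kelmer and Yu, 2021, equation (0.6) and Lemma 2.1). Under the invariant probability measure on $G/G_{\mathbb Z}$, the expected number of primitive vectors of $A\mathbb Z^d$ in a bounded Borel set is its volume divided by $\zeta(d)$. Moreover, $G_{\mathbb Z}$ acts transitively on the primitive vectors of $\mathbb Z^d$.

**Fact 3** (Banaszczyk, 1993). For a lattice in $\mathbb R^d$, the covering radius times the length of a shortest nonzero dual vector is at most $d/2$.

We also use the bounded-differences inequality. If changing one of $m$ independent inputs changes $X$ by at most $a/m$, then
$$
\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2a^2/(8m)}\quad\text{for all real }\theta. \tag{3}
$$

## C Missing Proofs

### C.1 Proof of Theorem 1

Let $V(u)=\mathbb E_SV_S(u)$. Then $V(\emptyset)\le\min f$, and $V(w)=f(w)$ for a complete model.

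Condition on the prefix $u$ received by client $l$, which is independent of $S=S_l$. Replacing one example changes each $V_S(u,a)$ by at most $1/m$. By (3) and the usual maximal inequality,
$$
\mathbb E\max_a\big[V(u,a)-V_S(u,a)\big]\le\sqrt{b_l\ln2/(2m)}.
$$
Since $V_S(u,w^l)=V_S(u)$, it follows that
$$
\mathbb EV(u,w^l)\le V(u)+\sqrt{b_l/m}.
$$
Summing over $l$ and applying Cauchy–Schwarz proves the first claim.

In the private variant, replacing one example changes each unnormalized probability, and their sum, by a factor of at most $e^{\varepsilon/2}$. This proves privacy. A Gibbs distribution on $2^{b_l}$ points at inverse temperature $\varepsilon m/2$ has mean score within $2b_l\ln2/(\varepsilon m)$ of the minimum. Adding this term at each step finishes the proof. ∎

### C.2 Proof of Theorem 2

Given $S_1$, the model $w^*$ has law $\lambda=\lambda_{S_1}$. The same Gibbs and maximal inequalities, together with $k\le b$, give
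$$
\mathbb Ef(w^*)-\min f\le\frac{b\ln2}{\beta}+\sqrt{\frac{b\ln2}{2m}}\le\frac{3b}{\sqrt{mk}}.
$$

Fix another client $i$, condition on both samples, and put $\lambda'=\lambda_{S_i}$. The minimum $T=E_{w^*}/\lambda(w^*)$ is $\mathrm{Exp}(1)$ and is independent of $w^*$. Given $(w^*,T)$, every other $E_w$ equals $T\lambda(w)$ plus a fresh $\mathrm{Exp}(1)$ variable. Thus a given $w\ne w^*$ has the announced tag and beats $w^*$ at client $i$ with probability at most
$$
2^{-k}\,\lambda'(w)\,T\,\lambda(w^*)/\lambda'(w^*).
$$
Summing over $w$ and averaging, client $i$ fails to recover $w^*$ with probability at most
$$
2^{-k}\sum_w\mathbb E[\lambda_{S_1}(w)^2]\;\mathbb E[\lambda_{S_i}(w)^{-1}].
$$

Replacing one example changes $\ln\lambda_S(w)$ by at most $2\beta/m$. Put $a_w=\mathbb E\ln\lambda_S(w)$. Jensen's inequality gives $\sum_we^{a_w}\le1$. Applying (3) with $\theta=2$ and $\theta=-1$ bounds the failure probability by
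$$
2^{-k}e^{5\beta^2/(2m)}\sum_we^{a_w}\le2^{-k}e^{5k/16}\le2^{-k/2}.
$$
At most $b$ clients have a nonempty block. Hence $\hat w=w^*$ except with probability $b2^{-k/2}$. ∎

### C.3 Proof of Proposition 1

Let $\gamma$ be the standard Gaussian density in the relevant dimension, and $\gamma_\Sigma$ the centered Gaussian density with covariance $\Sigma$.

The lattice $A\mathbb Z^d$ has covolume one. Since $A^{-\top}=JAJ^{-1}$, it is isometric to its dual. Poisson summation therefore gives
$$
s^{-d}\sum_{v\in\mathbb Z^d}\gamma(Av/s)=\Theta(A):=\sum_{v\in\mathbb Z^d}e^{-2\pi^2s^2|Av|^2}\ge1. \tag{4}
$$
Call $A$ *regular* if $|Av|\ge1$ for every nonzero $v\in\mathbb Z^d$. For $Y\in\mathbb R^{d\times m}$, let $Y_1$ and $Y_2$ be its top and bottom $g$ rows.

**Lemma 1 (Discrete Gaussians).** *Let $d\le m\le d^2$.*

1. *For every $A$ and $v\sim D_A$, we have $\mathbb Ee^{\langle u,Av\rangle/s}\le e^{|u|^2/2}$ for all $u$. In particular, $\mathbb E(Av)(Av)^\top\preceq s^2I$.*
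2. *If the $m$ columns of $V$ are independent draws from $D_A$ and $Y=AV/s$, then $\Pr[\|Y_1\|>6\sqrt m]\le e^{-d}$.*
3. *The irregular $A$ have $\mu$-measure at most $e^{-d}$.*
4. *For regular $A$, we have $\Theta(A)^m-1\le e^{-d}$, and $A\mathbb Z^d$ has covering radius at most $d/2$.*

*Proof.* (1) Complete the square. A Gaussian sum over a translate of a lattice is at most the sum over the lattice itself, because its Fourier coefficients are positive. The covariance bound follows by letting $u\to0$.

(2) Take $1/4$-nets of the unit spheres of $\mathbb R^g$ and $\mathbb R^m$, of sizes at most $9^g$ and $9^m$. The norm $\|Y_1\|$ is at most twice the maximum of $u^\top Y_1u'$ over these nets. By (1), each such variable exceeds $3\sqrt m$ with probability at most $e^{-9m/2}$. Since $g\le m/2$, we have $9^{g+m}e^{-9m/2}\le e^{-m}$.

(3) By Fact 2, the measure is at most the volume of the unit ball. This is $\pi^g/g!\le(\pi e/g)^g\le e^{-d}$, since $g\ge64$.

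(4) By packing, at most $(2j+3)^d$ lattice points have norm below $j+1$. Hence
$$
\Theta(A)-1\le\sum_{j\ge1}(2j+3)^de^{-2\pi^2s^2j^2}\le e^{-s^2},
$$
and $\Theta(A)^m-1\le2me^{-s^2}\le e^{-d}$. The covering bound is Fact 3. ∎

We next write the Gaussian as an average over shears. Set $t=1/(100m)$. Let $U$ be a centered Gaussian with covariance $tI$ on the space of symmetric $g\times g$ matrices, with the Frobenius inner product. This space has dimension $\nu=g(g+1)/2\in[d^2/8,d^2]$. Define
$$
M_U=\begin{pmatrix}I&0\\U&I\end{pmatrix}\in G,\qquad\text{so that}\qquad M_UM_{U'}=M_{U+U'}.
$$

Let $\mathcal L_{Y_1}$ be the linear map $U\mapsto UY_1$. It is linear in $Y_1$ and has norm at most $\|Y_1\|$. For $\|Y_1\|\le7\sqrt m$, define an operator on pairs $(Y_1,Y_2)$ by
$$
\Sigma(Y_1)=\operatorname{diag}\big(I,\ I-t\,\mathcal L_{Y_1}\mathcal L_{Y_1}^*\big).
$$
It satisfies $\frac12I\preceq\Sigma(Y_1)\preceq I$. Put
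$$
\psi(Y)=\mathbf 1\{\|Y_1\|\le6\sqrt m\}\,\gamma_{\Sigma(Y_1)}(Y),\qquad
\gamma^\circ(Y)=\mathbf 1\{\|Y_1\|\le6\sqrt m\}\,\gamma(Y).
$$
The shear fixes $Y_1$ and adds $UY_1$ to $Y_2$. The added term is a centered Gaussian with covariance $t\mathcal L_{Y_1}\mathcal L_{Y_1}^*$. Convolving the two Gaussians gives the exact identity
$$
\mathbb E_U\,\psi(M_UY)=\gamma^\circ(Y). \tag{5}
$$

**Lemma 2 (Lattice sums).** *If $\Lambda\subset\mathbb R^d$ is a lattice of covolume one and covering radius $r$, then*
$$
s^{-dm}\sum_{X\in\Lambda^m}\psi(X/s)\le4\lceil r/d^2\rceil^{dm}.
$$

*Proof.* Put $\eta=1/(dm)$ and
$$
\psi^+(Y)=\mathbf 1\{\|Y_1\|\le7\sqrt m\}\,\gamma_{(1+\eta)\Sigma(Y_1)}(Y).
$$
Integrating over $Y_2$ first shows that $\int\psi^+\le1$. We claim that
$$
\psi(Y)\le4\psi^+(Y')\quad\text{whenever }|Y-Y'|\le\eta/2. \tag{6}
$$

We may assume $\|Y_1\|\le6\sqrt m$, so that $\|Y_1'\|\le7\sqrt m$. Write $\Sigma,\Sigma'$ for the two operators. Then
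$$
\|\Sigma-\Sigma'\|\le13t\sqrt m\,\eta/2\le\eta/8.
$$
Both are at least $I/2$, so each is at most $1+\eta/4$ times the other. Young's inequality gives
$$
\frac{\langle Y',\Sigma'^{-1}Y'\rangle}{1+\eta}
\le\frac{1+\eta/4}{1+\eta}\Big[(1+\tfrac\eta2)\langle Y,\Sigma^{-1}Y\rangle+(1+\tfrac2\eta)\tfrac{\eta^2}2\Big]
\le\langle Y,\Sigma^{-1}Y\rangle+1.
$$
Also $\det((1+\eta)\Sigma')\le e^{5/4}\det\Sigma$. Hence $\psi(Y)\le e^{1/2+5/8}\psi^+(Y')$, which proves (6).

Let $R=\lceil r/d^2\rceil$. The Voronoi cells of the lattice $(\Lambda/(Rs))^m$ have volume $(Rs)^{-dm}$. Their radius is at most $\sqrt m\,d^2/s\le\eta/2$, because $m\le d^2$ and $s=2d^6$. Integrating (6) over each cell and summing gives
$$
(Rs)^{-dm}\sum_{Y\in(\Lambda/(Rs))^m}\psi(Y)\le4.
$$
This lattice contains $(\Lambda/s)^m$, which proves the lemma. ∎

Define an averaging operator on $L^2(\mu)$ by $H\Psi(A)=\mathbb E_U\Psi(M_UA)$. It is self-adjoint, because $\mu$ is invariant and $U$ has the same law as $-U$.

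**Lemma 3 (Every statistic is nearly an average).** *There is $\Psi:G/\Gamma\to[0,4]$ with $\int|F-H\Psi|\,d\mu\le7e^{-d}$.*

*Proof.* For a nonnegative function $\xi$ on $\mathbb R^{d\times m}$, set
$$
\Phi_\xi(A)=s^{-dm}\sum_{V\in\mathbb Z^{d\times m}}\xi(AV/s)\,\varphi(V\bmod q).
$$
This is a function on $G/\Gamma$, since $\Gamma$ permutes the integer matrices and preserves their residues. Take $\Psi=\min\{\Phi_\psi,4\}$.

Let $A$ be regular. By (4), with $V$ and $Y$ as in Lemma 1(2),
$$
\Phi_{\gamma^\circ}(A)=\Theta(A)^m\,\mathbb E\big[\varphi(V\bmod q)\,\mathbf 1\{\|Y_1\|\le6\sqrt m\}\big].
$$
Lemma 1 therefore gives $|F(A)-\Phi_{\gamma^\circ}(A)|\le2e^{-d}$. By (5) and Tonelli's theorem,
$$
\Phi_{\gamma^\circ}(A)=\mathbb E_U\Phi_\psi(M_UA).
$$

The lattice $M_UA\mathbb Z^d$ has covering radius at most $(1+|U|)d/2$. If $|U|\le d$, Lemma 2 gives $\Phi_\psi(M_UA)\le4$, so the truncation has no effect. If $|U|>d$, it gives
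$$
\Phi_\psi(M_UA)\le4\lceil|U|/d\rceil^{dm}\le4e^{m|U|}.
$$
On the latter event, $m|U|\le25m|U|^2-24md^2$. Since $\mathbb Ee^{25m|U|^2}=2^{\nu/2}$,
$$
0\le\Phi_{\gamma^\circ}(A)-H\Psi(A)\le4\cdot2^{\nu/2}e^{-24md^2}\le e^{-d}.
$$
So $|F-H\Psi|\le3e^{-d}$ on the regular set. On its complement, which has measure at most $e^{-d}$, the difference is at most 4. ∎

**Lemma 4 (Contraction).** *If $\chi\in L^2(\mu)$ is $K$-invariant, has mean zero and has $\|\chi\|_2\le1$, then $\|H\chi\|_2\le e^{-cd^2/m}+e^{-d}$.*

*Proof.* The action of $G$ on $G/\Gamma$ is transitive. Its representation on mean-zero functions thus has no nonzero invariant vector, and Fact 1 applies.

Let $W$ be symmetric with eigenvalues $\sigma_j$. Diagonalizing $W$ shows that $M_W$ has singular values $a_j^{\pm1}$, where $a_j-a_j^{-1}=|\sigma_j|$. By Gauss's formula for the arithmetic–geometric mean,
$$
\frac1{\Xi(a)}=\mathrm{AGM}(a,a^{-1})=\mathrm{AGM}\Big(\frac{a+a^{-1}}2,1\Big)\ge\Big(\frac{a+a^{-1}}2\Big)^{1/2}.
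$$
Hence $\Xi(a_j)\le(1+\sigma_j^2/4)^{-1/4}$.

Now let $W=U-U'$ for independent copies $U,U'$, so that $W$ has covariance $2tI$. Then
$$
\|H\chi\|_2^2=\mathbb E_W\langle\chi(M_W\,\cdot),\chi\rangle\le\mathbb E\det(I+W^2/4)^{-1/4}.
$$
The integrand is always at most 1. When $\|W\|\le2$ it is at most $e^{-|W|^2/32}$, because $\ln(1+x)\ge x/2$ on $[0,1]$. Moreover,
$$
\mathbb Ee^{-|W|^2/32}=(1+t/8)^{-\nu/2}\le e^{-td^2/144}=e^{-2cd^2/m}.
$$
For a unit vector $u$, the variable $u^\top Wu$ is Gaussian with variance $2t$. A $1/4$-net gives
$$
\Pr[\|W\|>2]\le2\cdot9^ge^{-25m}\le e^{-2d}.
$$
Add the last two bounds and take square roots. ∎

To finish the proof of Proposition 1, let $\chi$ be $\operatorname{sign}(F-\bar F)$ minus its mean. It is $K$-invariant by (2), and it satisfies $|\chi|\le2$ and $\|\chi\|_2\le1$. Lemmas 3 and 4 give
$$
\int|F-\bar F|\,d\mu=\langle F,\chi\rangle
\le14e^{-d}+\langle\Psi,H\chi\rangle
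\le18e^{-d}+4e^{-cd^2/m}.
$$
Since $m\ge d$, this is at most $22e^{-cd^2/m}$. ∎

### C.4 Proof of Theorem 3

**Part (a).** Since $q\ge2\pi s^2$, equation (4) gives, for every $A$,
$$
Q_A(0)=\frac{\sum_ve^{-q^2|Av|^2/(2s^2)}}{(2\pi)^{d/2}s^d\,\Theta(A)}\le s^{-d}. \tag{7}
$$
Given a positive example $x'=v'\bmod q$, set $w=J^\top x'\bmod q$. For an independent positive example $x=v\bmod q$,
$$
\langle w,x\rangle\equiv v'^\top Jv=(Av')^\top J(Av)\pmod q.
$$
By Lemma 1(1), the integer on the right has second moment at most $ds^4$. Its absolute value exceeds $\Delta=ds^2$ with probability at most $1/d$.

For a negative example and $w\ne0$, the inner product is uniform modulo $q$. It is accepted with probability $(2\Delta+1)/q\le9/d^2$. The expected error is therefore at most $\frac12(1/d+9/d^2+s^{-d})\le1/d$.

**Part (b).** We first pass from single statistics to whole transcripts. Let $\mathcal P_A=P_A^m$ and $\bar{\mathcal P}=\int\mathcal P_A\,d\mu$. Fix the public string. Let $\Pi_A$ be the law of the transcript when the clients' samples are independent draws from $\mathcal P_A$. Define $\bar\Pi$ in the same way from $\bar{\mathcal P}$.

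**Lemma 5 (Transcripts).** *If $\mathbb E_A|\mathcal P_A\varphi-\bar{\mathcal P}\varphi|\le\rho$ for every $[0,1]$-valued $\varphi$, then $\mathbb E_A\mathrm{TV}(\Pi_A,\bar\Pi)\le N\rho$.*

*Proof.* Given the samples, the probability of a transcript $\tau$ factors as $\prod_i\varphi_{i,\tau}(S_i)$. Here $\varphi_{i,\tau}\in[0,1]$ is the probability that client $i$ gives the replies recorded in $\tau$.

For $\bar\Pi(\tau)>0$, put $r_i=\mathcal P_A\varphi_{i,\tau}/\bar{\mathcal P}\varphi_{i,\tau}$. Then
$$
\mathrm{TV}(\Pi_A,\bar\Pi)=\sum_\tau\bar\Pi(\tau)\Big(1-\prod_ir_i\Big)_+\le\sum_i\sum_\tau\bar\Pi(\tau)\,|1-r_i|. \tag{8}
$$

Under budgets, the expectation over $A$ of the $i$-th term is at most
$$
\rho\sum_\tau\prod_{j\ne i}\bar{\mathcal P}\varphi_{j,\tau}.
$$
If client $i$ is replaced by fair coins, then $\tau$ has probability at least $2^{-k_i}\prod_{j\ne i}\bar{\mathcal P}\varphi_{j,\tau}$. The sum over $\tau$ is therefore at most $2^{k_i}$.

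Under client-level privacy, fix samples for the other clients that make their factors positive. Privacy then gives $\max\varphi_{i,\tau}\le e^\varepsilon\min\varphi_{i,\tau}$. So $\varphi_{i,\tau}/\bar{\mathcal P}\varphi_{i,\tau}$ takes values in $[0,e^\varepsilon]$, and $\mathbb E_A|1-r_i|\le e^\varepsilon\rho$.

In both cases (8) gives the claim. ∎

If $m>d^2$, the bound in (b) is negative. If $m<d$, we may give each client $d$ examples and let it ignore the extra ones. So assume $d\le m\le d^2$.

A labeled sample can be generated from $m$ draws of $Q_A$ and coins independent of $A$. By Proposition 1, Lemma 5 applies with $\rho=22e^{-cd^2/m}$.

It remains to bound the error of a predictor chosen independently of $A$. Let $\bar Q=\int Q_A\,d\mu$. Right multiplication by $G_{\mathbb Z}$ is well defined on $G/\Gamma$ and commutes with the action of $G$, so it preserves $\mu$. By (2), $\bar Q$ is invariant under $G_{\mathbb Z}$.

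Every nonzero residue vector has a primitive lift. Fact 2 thus shows that $\bar Q$ is constant on nonzero vectors. By (7) and $q\ge s$, it is within $s^{-d}$ of uniform in total variation. Hence every fixed predictor $h$ has
$$
\mathbb E_A\operatorname{err}_{P_A}(h)\ge\tfrac12-s^{-d}.
$$

The same bound holds for the output under $\bar\Pi$, which does not depend on $A$. Replacing $\bar\Pi$ by $\Pi_A$ changes the average error by at most $N\rho$. Averaging over the public string gives
$$
\mathbb E_A\,\mathbb E\operatorname{err}_{P_A}(\hat h)\ge\tfrac12-s^{-d}-22Ne^{-cd^2/m}\ge\tfrac12-23Ne^{-cd^2/m}.\qquad∎
$$

### C.5 Proof of Corollary 1

By Theorem 3(a), a successful protocol has expected error at most $1/10+1/d<1/6$ on every $P_A$. Since $N\le n2^k\le4^k$, Theorem 3(b) forces
$$
\frac{cd^2}{\max\{m,d\}}\le k\ln4+\ln69\le6k.
$$
As $k<cd/6$, the maximum must equal $m$. This proves the lower bound.

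In case 1, cut the model into $\lceil b/k\rceil$ blocks of at most $k$ bits, and apply Theorem 1 with $m=100b\lceil b/k\rceil$. In case 2, apply Theorem 2 with $m=\lceil3600b^2/k\rceil$, which makes each of its two terms at most $1/20$. Both choices are $O(d^2\log^2d/k)$. ∎
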